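\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,mathtools}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Paths}{\mathcal{P}_{st}}
\newcommand{\Lab}{\mathcal{L}}
\newcommand{\VD}{V_{\mathrm{DEF}}}
\newcommand{\VP}{V_{\mathrm{PATH}}}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Polynomial-Size Formulations that Dominate the Path-Based Relaxation of Maximum-Reliability Stochastic Network Interdiction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear relaxations of the maximum-reliability stochastic network interdiction problem (SNIP). Towle and Luedtke proved that convexifying the reliability constraint of every path gives a relaxation at least as strong as that of the deterministic equivalent formulation. Their relaxation intersects exponentially many convex hulls, which are not known explicitly in general. For each fixed $K$, we give an explicit polynomial-size formulation that implies, exactly and simultaneously, the convex hulls of all paths on which sensors reduce the evasion probability by at most $K$ distinct positive factors. The uninterdicted probabilities are arbitrary. The hulls of all other paths are implied within a factor $1+\eps$, at a cost polynomial in $1/\eps$. The new bound can exceed the path-based bound by an exponential factor. We also show that the weaker path-based bound is NP-hard to compute, even when all sensors have the same factor. Unless $\mathrm{P}=\mathrm{NP}$, no polynomially computable bound dominates it when the factors are unrestricted.

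\medskip\noindent\textbf{Keywords.} Network interdiction; stochastic programming; extended formulations; convex hulls
\end{abstract}

\section{Introduction}

In a network interdiction problem, a defender spends a limited budget to make a network less useful to an attacker, who responds optimally. In the maximum-reliability stochastic network interdiction problem (SNIP) of Pan et~al.\ \cite{pan2003}, the budget is spent on sensors. A sensor multiplies the probability of crossing its arc undetected by a factor less than one, which we call the \emph{ratio} of the arc. A random origin and destination are then drawn, and the attacker follows the most reliable path between them. The defender minimizes the probability that the attacker escapes detection.

The standard mixed-integer model of SNIP is the deterministic equivalent formulation (DEF) of Morton et~al.\ \cite{morton2007} and Pan and Morton \cite{pan2008}, who also developed step inequalities for the problem. Sullivan et~al.\ \cite{sullivan2014} describe the convex hull for bipartite networks with one scenario and a cardinality budget. Towle and Luedtke \cite{towle2018} treat general networks one path at a time. Their main theorem states that intersecting the convex hulls of the individual path constraints gives a relaxation at least as strong as the linear programming (LP) relaxation of the DEF. They do not solve this \emph{path-based relaxation}. Instead, they approximate it with heuristically separated cuts, including the lifted inequalities of Ahmed and Atamt\"urk \cite{ahmed2011}. Further inequalities that apply to a single path appear in \cite{shi2022,yu2017}. We know of no earlier polynomially solvable relaxation that is guaranteed to reach the path-based bound on general networks, even when all ratios are zero.

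We give such a relaxation. For each fixed $K$, our formulation has polynomial size and implies the convex hull of every path that has at most $K$ distinct positive ratios (Theorem~\ref{thm:main}). It therefore dominates the path-based relaxation whenever the number of ratios is bounded. In all instances tested in \cite{towle2018}, the arcs share one ratio. For arbitrary data, the formulation implies all path hulls and all step inequalities within a factor $1+\eps$.

Three further results describe the gain and its limits. The new bound can be exponentially larger than the path-based bound, even after step inequalities are added to the latter (Proposition~\ref{prop:gap}). The path-based bound is NP-hard to compute for any fixed common ratio (Proposition~\ref{prop:hard1}), so a tractable relaxation that always reaches it must sometimes exceed it. For unrestricted ratios, it is NP-hard to compute any valid bound that reaches it (Proposition~\ref{prop:hard2}). The first of these hardness results has a classical counterpart for stable sets, where the tractable theta body lies inside the intractable clique relaxation \cite{gls1988}.

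Our construction uses several known devices. We take a disjunction \cite{balas1998} on the approximate value of each scenario, in the spirit of the approximate formulations of Bienstock and McClosky \cite{bienstock2012}. Within each term, we require local distributions to agree at nodes, as in \cite{bienstock2018,wainwright2008}. We also match first moments within intervals, as is done for continuous graphical models \cite{bauermeister2021,fix2014,zach2012}. Discretization ordinarily gives only approximate guarantees. The new step is to record a few digits of the logarithm of each node's reliability, and to show that the slack these digits force in the arc constraints pays for the entire discretization error.

Related recent work concerns additive path lengths. Pacheco et~al.\ \cite{pacheco2026} characterize the valid inequalities linking binary decisions to shortest-path potentials and prove that separating them is NP-hard. Croella et~al.\ \cite{croella2026} determine the smallest valid penalties in a compact model with several origin--destination pairs. Zhou et~al.\ \cite{zhou2026} give conditions under which interdiction value functions are supermodular or submodular.

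Section~\ref{sec:existing} states the problem and the known relaxations. Section~\ref{sec:label} develops the new formulation. Section~\ref{sec:compare} compares it with the path-based relaxation in strength and complexity.

\section{Problem statement and existing results}\label{sec:existing}

Let $(N,A)$ be a directed graph without loops or parallel arcs, and let $n\coloneqq|N|\ge2$. Sensors may be placed on the arcs in $D\subseteq A$ at costs $c_a>0$, within a budget $b$. Arc $a$ is crossed undetected with probability $\sigma_a(0)\coloneqq r_a\in(0,1]$ if it has no sensor, and $\sigma_a(1)\coloneqq q_a\in[0,r_a)$ if it has one. The ratio of $a\in D$ is $q_a/r_a$. Each scenario $\omega=(s,t)\in\Omega$ has probability $p_\omega$, satisfies $s\ne t$, and has a nonempty set $\Paths$ of simple $s$--$t$ paths. All data are rational. Let $\sigma_{\min}$ be the smallest positive number among the $r_a$ and $q_a$. The parameter $\Lambda\coloneqq1+\ln(1/\sigma_{\min})$ is at most linear in the input length.

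A sensor placement is a vector $x\in\{0,1\}^D$. For $a\notin D$ we set $x_a\coloneqq0$ and $q_a\coloneqq r_a$. We write $x(U)\coloneqq\sum_{a\in U}x_a$ and $r(P)\coloneqq\prod_{a\in P}r_a$. The reliability of a path $P$ is
\[
h_P(x)\coloneqq\prod_{a\in P}\sigma_a(x_a).
\]
Let $v_i^t(x)$ be the greatest reliability of an $i$--$t$ path, with $v_t^t(x)=1$, and with $v_i^t(x)=0$ if there is no such path. SNIP asks for
\[
V^*\coloneqq\min\Big\{\sum_{\omega=(s,t)\in\Omega}p_\omega v_s^t(x)\colon c^\top x\le b,\ x\in\{0,1\}^D\Big\}.
\]

\subsection{Deterministic equivalent formulation}

With $u_j^t\coloneqq v_j^t(0)$, the DEF of \cite{pan2008} is
\begin{equation}\label{eq:def}
\begin{aligned}
\min_{x,\pi}\quad&\sum_{\omega=(s,t)\in\Omega}p_\omega\pi_s^\omega\\
\text{s.t.}\quad&c^\top x\le b,\quad x\in\{0,1\}^D\\
&\pi_i^\omega\ge r_a\pi_j^\omega-(r_a-q_a)u_j^tx_a,&&a=(i,j)\in A,\ \omega=(s,t)\in\Omega\\
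&\pi_i^\omega\ge q_a\pi_j^\omega,&&a=(i,j)\in A,\ \omega\in\Omega\\
&\pi_t^\omega=1,&&\omega=(s,t)\in\Omega.
\end{aligned}
\end{equation}
For binary $x$ within the budget, $\pi_i^\omega=v_i^t(x)$ is feasible, and every feasible $\pi$ has $\pi_s^\omega\ge v_s^t(x)$. We denote the value of the LP relaxation of \eqref{eq:def} by $\VD$.

\subsection{Path-based relaxation and step inequalities}

Let $H_P\coloneqq\{(x,\pi)\in\{0,1\}^D\times\R\colon\pi\ge h_P(x)\}$. The path-based relaxation is
\begin{equation}\label{eq:path}
\begin{aligned}
\VP\coloneqq\min_{x,\pi}\quad&\sum_{\omega=(s,t)\in\Omega}p_\omega\pi_s^\omega\\
\text{s.t.}\quad&c^\top x\le b\\
&(x,\pi_s^\omega)\in\conv(H_P),&&P\in\Paths,\ \omega=(s,t)\in\Omega.
\end{aligned}
\end{equation}

\begin{theorem}[{Towle and Luedtke \cite[Theorem~1]{towle2018}}]\label{thm:tl}
Each feasible solution of \eqref{eq:path} yields a feasible solution of the LP relaxation of \eqref{eq:def} with the same $x$ and no greater objective value. In particular, $\VD\le\VP$.
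\end{theorem}

We work with convex combinations in probabilistic form. A point $(x,\pi)$ lies in $\conv(H_P)$ if and only if some random binary vector $X$ has $\E X=x$ and $\E h_P(X)\le\pi$. For example, if all arcs of $P\cap D$ have ratio $\rho$, Bernoulli's inequality shows that
\begin{equation}\label{eq:common}
\pi\ge r(P)\big(1-(1-\rho)x(P)\big)
\end{equation}
is valid for $\conv(H_P)$. If $x\in[0,1]^D$ and $x(P)\le1$, then \eqref{eq:common} is also sufficient for membership, because $X$ can be chosen to have at most one sensor on $P$. If $\rho=0$ and $x(P)\ge1$, then $(x,0)\in\conv(H_P)$, because $X$ can be chosen to have at least one.

Step inequalities \cite{morton2007,pan2008} combine several paths of one scenario. We use them in the following form. Take $P_1,\dots,P_k\in\Paths$ and $U_j\subseteq P_j\cap D$. Let $\alpha_j$ be the reliability of $P_j$ when sensors are placed on $D\setminus U_j$, indexed so that $\alpha_1\ge\dots\ge\alpha_k\ge\alpha_{k+1}\coloneqq0$. The inequality is
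\begin{equation}\label{eq:step}
\pi\ge\sum_{j=1}^k(\alpha_j-\alpha_{j+1})\big(1-x(U_j)\big).
\end{equation}

\section{Label-based formulation}\label{sec:label}

To state our result, we introduce a set that captures both the path hulls and the step inequalities:
\[
C^{st}\coloneqq\Big\{(x,\pi)\in[0,1]^D\times\R_+\colon x\in\conv\{X\in\{0,1\}^D\colon h_P(X)\le\pi\}\text{ for all }P\in\Paths\Big\}.
\]
By definition, $C^{st}\subseteq\conv(H_P)$ for each $P\in\Paths$. Each $(x,\pi)\in C^{st}$ also satisfies \eqref{eq:step}. Indeed, $\alpha_j>\pi$ forces $x(U_j)\ge1$, and the terms with $\alpha_j\le\pi$ sum to at most $\pi$. Both properties extend to $\conv(C^{st})$.

\begin{theorem}\label{thm:main}
Let $K\ge0$ and $1/\eps\ge1$ be integers. Adding
\[
|\Omega|\,n^{O(K+1)}(\Lambda/\eps)^3
\]
continuous variables and linear constraints to \eqref{eq:def} gives a formulation of SNIP with the following properties. For every feasible solution of its LP relaxation and every $\omega=(s,t)\in\Omega$:
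\begin{enumerate}
\item[(a)] $(x,\pi_s^\omega)\in\conv(H_P)$ for every $P\in\Paths$ with at most $K$ distinct positive ratios.
\item[(b)] $(x,(1+\eps)\pi_s^\omega)\in\conv(C^{st})$. In particular, this point lies in $\conv(H_P)$ for every $P\in\Paths$ and satisfies all inequalities \eqref{eq:step}.
\end{enumerate}
The formulation can be constructed in time polynomial in $n^K$, $1/\eps$, and the input length.
\end{theorem}

Let $V_{K,\eps}$ be the value of this LP relaxation. We always have $\VD\le V_{K,\eps}\le V^*$ and $\VP\le(1+\eps)V_{K,\eps}$. If no origin--destination path has more than $K$ distinct positive ratios, the conclusion of Theorem~\ref{thm:tl} extends to
\[
\VD\le\VP\le V_{K,1}\le V^*.
\]

We prove Theorem~\ref{thm:main} through five lemmas. Lemma~\ref{lem:valid} shows that the added constraints are valid, and Lemma~\ref{lem:scales} controls their number. Lemma~\ref{lem:level} gives part (b), and Lemmas~\ref{lem:stable} and~\ref{lem:exact} give part (a). Throughout, let
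\[
\eta\coloneqq\frac{\eps}{11n},\qquad\theta\coloneqq1+\eta,\qquad R\coloneqq100n^2.
\]
Then $\theta^n\le e^{\eps/11}\le1+\eps/10\le1.1$. For an integer $k$, let $\|k\|$ be its distance to the nearest multiple of $R$.

\subsection{Labels and constraints}

Fix a scenario $\omega=(s,t)$ and a finite, possibly empty, set $B$ of positive rationals, called \emph{scales}. Let $\mu_\beta\coloneqq\beta/(24n)$ for $\beta\in B$, and let $M\coloneqq\lfloor\log_\theta\sigma_{\min}^{-n}\rfloor$. The set of \emph{labels} is
\[
\Lab\coloneqq\{\bot\}\cup\Big(\{1,\theta^{-1},\dots,\theta^{-M}\}\times\{0,\dots,R-1\}^B\Big).
\]
We write a label $\ell\ne\bot$ as $(T(\ell),d(\ell))$, and we set $T(\bot)\coloneqq0$. The number $0$ receives the label $\bot$. A number $v\in[\sigma_{\min}^n,1]$ receives the label $\ell$ determined by
\[
T(\ell)/\theta<v\le T(\ell),\qquad d_\beta(\ell)=\lfloor(\ln v)/\mu_\beta\rfloor\bmod R,\quad\beta\in B.
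\]
Thus a label records the magnitude of $v$ and one digit of $\ln v$ for each scale.

A \emph{state} of the arc $a=(i,j)$ is a triple $(\xi,\ell,\ell')$. Here $\xi\in\{0,1\}$ represents $x_a$, with $\xi=0$ if $a\notin D$, and $\ell,\ell'\in\Lab$ are labels for $i$ and $j$. Whenever $\sigma_a(\xi)>0$, fix integers $\phi_{a\beta}(\xi)$ with
\begin{equation}\label{eq:offset}
\big|\phi_{a\beta}(\xi)-(\ln\sigma_a(\xi))/\mu_\beta\big|\le1,\qquad\beta\in B.
\end{equation}
If $\sigma_a(\xi)>0$ and $\ell,\ell'\ne\bot$, define
\begin{equation}\label{eq:kappa}
\kappa_a(\xi,\ell,\ell')\coloneqq\max\Big(\{0\}\cup\big\{\mu_\beta\big(\|d_\beta(\ell)-d_\beta(\ell')-\phi_{a\beta}(\xi)\|-2\big)\colon\beta\in B\big\}\Big).
\end{equation}
For all other states, let $\kappa_a(\xi,\ell,\ell')\coloneqq0$. This number is the relative slack in $v_i^t\ge\sigma_a(\xi)v_j^t$ that the digits certify.

We use one copy of the network for each possible label $o\in\Lab$ of the origin. In copy $o$, the variable $\nu^o_{i\ell}$ is the weight of label $\ell$ at node $i$, and $w^o_{i\ell}$ represents this weight times the reliability at $i$. Similarly, $\lambda^o_{a\xi\ell\ell'}$ is the weight of a state, and $y^o_{a\xi\ell\ell'}$ and $z^o_{a\xi\ell\ell'}$ represent this weight times the reliabilities at the tail and head of $a$. All these variables are nonnegative. The \emph{block} for $(\omega,B)$ is the system
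\begin{subequations}\label{eq:block}
\begin{align}
&\theta^{-1}T(\ell)\,\lambda^o_{a\xi\ell\ell'}\le y^o_{a\xi\ell\ell'}\le T(\ell)\,\lambda^o_{a\xi\ell\ell'}\label{eq:tailbox}\\
&\theta^{-1}T(\ell')\,\lambda^o_{a\xi\ell\ell'}\le z^o_{a\xi\ell\ell'}\le T(\ell')\,\lambda^o_{a\xi\ell\ell'}\label{eq:headbox}\\
&y^o_{a\xi\ell\ell'}\ge\big(1+\kappa_a(\xi,\ell,\ell')\big)\sigma_a(\xi)\,z^o_{a\xi\ell\ell'}\label{eq:arc}\\
&\sum_{\xi,\ell'}\big(\lambda^o_{a\xi\ell\ell'},y^o_{a\xi\ell\ell'}\big)=\big(\nu^o_{i\ell},w^o_{i\ell}\big),\qquad
\sum_{\xi,\ell}\big(\lambda^o_{a\xi\ell\ell'},z^o_{a\xi\ell\ell'}\big)=\big(\nu^o_{j\ell'},w^o_{j\ell'}\big)\label{eq:match}\\
&\sum_\ell\nu^o_{i\ell}=\nu^o_{so},\qquad w^o_{t\ell}=\nu^o_{t\ell}\label{eq:ends}\\
&\sum_o\nu^o_{so}=1,\qquad\pi_s^\omega=\sum_ow^o_{so},\qquad x_a=\sum_{o,\ell,\ell'}\lambda^o_{a1\ell\ell'}\quad(a\in D).\label{eq:link}
\end{align}
\end{subequations}
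Each constraint is imposed for all values of its free indices. In particular, \eqref{eq:tailbox}--\eqref{eq:match} hold for every $a=(i,j)\in A$, and \eqref{eq:ends} holds for every $i\in N$. Taking $i=s$ in \eqref{eq:ends} shows that $\nu^o_{s\ell}=0$ for $\ell\ne o$.

\begin{lemma}\label{lem:valid}
For every $x\in\{0,1\}^D$, the system \eqref{eq:block} has a solution with $\pi_s^\omega=v_s^t(x)$.
\end{lemma}
\begin{proof}
Each $v_i\coloneqq v_i^t(x)$ is zero or lies in $[\sigma_{\min}^n,1]$, so it has a label $\ell_i$. In copy $o=\ell_s$, set $(\nu^o_{i\ell_i},w^o_{i\ell_i})=(1,v_i)$. For $a=(i,j)$, set $(\lambda,y,z)=(1,v_i,v_j)$ at the state $(x_a,\ell_i,\ell_j)$ of this copy. Set all other block variables to zero.

Only \eqref{eq:arc} needs checking. We have $v_i\ge\sigma_a(x_a)v_j$, which suffices if $\kappa\coloneqq\kappa_a(x_a,\ell_i,\ell_j)$ is zero. Otherwise $v_i$, $v_j$, and $\sigma_a(x_a)$ are positive. Let $\zeta\coloneqq\ln v_i-\ln v_j-\ln\sigma_a(x_a)\ge0$. For each $\beta\in B$, the integer
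\[
\lfloor(\ln v_i)/\mu_\beta\rfloor-\lfloor(\ln v_j)/\mu_\beta\rfloor-\phi_{a\beta}(x_a)
\]
is within $2$ of $\zeta/\mu_\beta$. It is congruent modulo $R$ to the integer appearing in \eqref{eq:kappa}. Hence $\kappa\le\zeta$, and $v_i=e^\zeta\sigma_a(x_a)v_j\ge(1+\kappa)\sigma_a(x_a)v_j$.
\end{proof}

\subsection{Choice of scales}

Two sensor placements can give a path reliabilities that are distinct but exponentially close. The scales must detect these differences.

\begin{definition}
The set $B$ \emph{resolves} a path $P$ if the following holds. Whenever $X,X'\in\{0,1\}^D$ satisfy $h_P(X')<h_P(X)<2h_P(X')$, some $\beta\in B$ satisfies
\[
\beta/2\le\ln\big(h_P(X)/h_P(X')\big)\le2n\beta.
\]
\end{definition}

The next lemma bounds the number of scales independently of the numerical values of the ratios. Its proof uses the familiar pigeonhole argument for distinct subset sums.

\begin{lemma}\label{lem:scales}
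Let $\rho_1,\dots,\rho_k\in(0,1)$ be rational, with $0\le k\le n^2$. There is a set $B$ of at most $10k$ scales that resolves every path whose positive ratios belong to $\{\rho_1,\dots,\rho_k\}$. It can be computed in time polynomial in $n^k$ and the encoding length of the $\rho_i$.
\end{lemma}
\begin{proof}
Enumerate the set
\[
\Gamma\coloneqq\big\{\rho_1^{m_1}\cdots\rho_k^{m_k}-1\colon m\in\{-n,\dots,n\}^k\big\}\cap(0,1).
\]
Every logarithm that must be resolved has the form $\ln(1+\gamma)$ with $\gamma\in\Gamma$. If $\Gamma=\emptyset$, take $B=\emptyset$. Otherwise let $\beta_1\coloneqq\min\Gamma$, and let $\beta_{j+1}$ be the least element of $\Gamma$ that is at least $2n\beta_j$, for as long as one exists. Let $B$ consist of these numbers. Each $\gamma\in\Gamma$ lies in some $[\beta_j,2n\beta_j)$ and satisfies $\gamma/2\le\ln(1+\gamma)\le\gamma$. Thus $B$ resolves the required paths.

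Suppose $|B|\ge10k$, and let $\Delta_j\coloneqq\ln(1+\beta_j)$. Then $\Delta_{j+1}\ge\beta_{j+1}/2\ge n\Delta_j$. It follows that the $n^{10k}$ sums $\sum_{j=1}^{10k}m_j\Delta_j$ with $m_j\in\{0,\dots,n-1\}$ are distinct. Each is an integer combination of $\ln\rho_1,\dots,\ln\rho_k$ with coefficients of absolute value at most $10kn^2\le10n^4$. There are at most $(20n^4+1)^k\le n^{9k}$ such combinations, a contradiction.
\end{proof}

\subsection{Bounds for an arbitrary path}

Fix a solution of \eqref{eq:block}. For each label $o$ with $\nu^o_{so}>0$, define
\[
\pi^o\coloneqq\frac{w^o_{so}}{\nu^o_{so}},\qquad x_a^o\coloneqq\frac1{\nu^o_{so}}\sum_{\ell,\ell'}\lambda^o_{a1\ell\ell'}\in[0,1],\quad a\in D.
\]
By \eqref{eq:tailbox}, \eqref{eq:match}, and \eqref{eq:ends}, a copy with $\nu^o_{so}=0$ contributes nothing to \eqref{eq:link}. We therefore have the convex combination
\begin{equation}\label{eq:decomp}
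(x,\pi_s^\omega)=\sum_{o\colon\nu^o_{so}>0}\nu^o_{so}\,(x^o,\pi^o).
\end{equation}

Now fix $o$ with $\nu^o_{so}>0$, and fix $P\in\Paths$ with arcs $a_k=(i_{k-1},i_k)$, $k=1,\dots,p$. Note that $p<n$. We generate random labels along $P$. Set $L_0\coloneqq o$. Given the draws so far, with $L_{k-1}=\ell$, draw $(X_k,L_k)=(\xi,\ell')$ with probability $\lambda^o_{a_k\xi\ell\ell'}/\nu^o_{i_{k-1}\ell}$. For the state drawn, set
\[
Y_k\coloneqq\frac{y^o_{a_k\xi\ell\ell'}}{\lambda^o_{a_k\xi\ell\ell'}},\qquad
Z_k\coloneqq\frac{z^o_{a_k\xi\ell\ell'}}{\lambda^o_{a_k\xi\ell\ell'}},\qquad
\kappa_k\coloneqq\kappa_{a_k}(\xi,\ell,\ell').
\]
We consider only outcomes of positive probability. By \eqref{eq:match}, \eqref{eq:ends}, and induction, $L_k=\ell$ with probability $\nu^o_{i_k\ell}/\nu^o_{so}$, and $a_k$ has state $(\xi,\ell,\ell')$ with probability $\lambda^o_{a_k\xi\ell\ell'}/\nu^o_{so}$. Consequently, $\E X_k=x^o_{a_k}$ and
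\begin{equation}\label{eq:moments}
\E Y_1=\pi^o,\qquad\E[Z_k-Y_{k+1}\mid L_k]=0\quad(1\le k<p),\qquad Z_p=1.
\end{equation}
The second identity holds because both conditional means equal $w^o_{i_k\ell}/\nu^o_{i_k\ell}$ when $L_k=\ell$. The third holds because $Z_p\le1$ by \eqref{eq:headbox}, while $\E Z_p=1$ by \eqref{eq:ends}.

Let $T_k\coloneqq T(L_k)$, so that $T_0$ is a constant. Constraints \eqref{eq:tailbox} and \eqref{eq:headbox} give
\begin{equation}\label{eq:cells}
Y_k\in[T_{k-1}/\theta,T_{k-1}],\qquad Z_k\in[T_k/\theta,T_k].
\end{equation}
With $W_0\coloneqq1$, define the reliability of the first $k$ arcs, the weighted slack of arc $a_k$, and the total slack by
\[
W_k\coloneqq\prod_{j=1}^k\sigma_{a_j}(X_j),\qquad G_k\coloneqq W_{k-1}Y_k-W_kZ_k,\qquad G\coloneqq\sum_{k=1}^pG_k.
\]
By \eqref{eq:arc},
\begin{equation}\label{eq:slack}
G_k\ge\kappa_kW_kZ_k\ge0.
\end{equation}
Finally, extend the sensor decisions $X_1,\dots,X_p$ to a random vector $X\in\{0,1\}^D$ with $\E X=x^o$, drawing the coordinates outside $P$ independently. Then $h_P(X)=W_p$.

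\begin{lemma}\label{lem:level}
In every outcome,
\begin{equation}\label{eq:sandwich}
\theta^{-k}T_0-G\le W_kZ_k\le\theta^{k-1}T_0,\qquad k=1,\dots,p.
\end{equation}
Moreover, $(x^o,(1+\eps)\pi^o)\in C^{st}$.
\end{lemma}
\begin{proof}
We have $W_1Z_1=Y_1-G_1$ and $W_{k+1}Z_{k+1}=W_kY_{k+1}-G_{k+1}$. By \eqref{eq:cells}, $Y_1\in[T_0/\theta,T_0]$ and $Z_k/\theta\le Y_{k+1}\le\theta Z_k$. Since all $G_j$ are nonnegative, induction gives
\[
\theta^{-k}T_0-\sum_{j\le k}G_j\le W_kZ_k\le\theta^{k-1}T_0,
\]
which implies \eqref{eq:sandwich}. Using $Z_p=1$ and $\pi^o=\E Y_1\ge T_0/\theta$, we obtain $h_P(X)\le\theta^p\pi^o\le(1+\eps)\pi^o$ in every outcome. The point $(x^o,\pi^o)$ does not depend on $P$, and $P\in\Paths$ was arbitrary. This proves the second claim.
\end{proof}

\subsection{Bounds for a resolved path}

We next remove the factor $1+\eps$. The loss arises because $Z_k$ and $Y_{k+1}$, which both represent the reliability at node $i_k$, agree only in conditional mean. This would cause no error in expectation if $L_k$ determined $W_k$. The following lemma shows that it does so up to a constant multiple of the slack.

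\begin{lemma}\label{lem:stable}
Suppose $B$ resolves $P$, and let $1\le k\le p$. Consider two outcomes, the second marked by primes, with $L_k=L_k'$. Then
\[
T_k\,|W_k-W_k'|\le5(G+G').
\]
\end{lemma}
\begin{proof}
By symmetry we may assume $W_k>W_k'$. From \eqref{eq:cells} and \eqref{eq:sandwich},
\begin{equation}\label{eq:upper}
T_kW_k\le\theta W_kZ_k\le1.1\,T_0.
\end{equation}
This proves the lemma if $G+G'\ge T_0/4$. Assume therefore that $G+G'<T_0/4$. Then $T_0>0$. Since $1/1.1-1/4>0.65$, inequality \eqref{eq:sandwich} gives
\begin{equation}\label{eq:lower}
W_jZ_j>0.65\,T_0,\qquad W_j'Z_j'>0.65\,T_0,\qquad j=1,\dots,k.
\end{equation}
Thus neither outcome has a label $\bot$ or a zero arc probability on its first $k$ arcs. Also $T_kW_k'\ge Z_k'W_k'>0.65\,T_0$, so $1<W_k/W_k'<2$ by \eqref{eq:upper}.

Remove all sensors outside the first $k$ arcs from $X$ and $X'$. The resulting reliabilities of $P$ have quotient $W_k/W_k'$. Let $\Delta\coloneqq\ln(W_k/W_k')$. Because $B$ resolves $P$, there is a $\beta\in B$ for which $\mu\coloneqq\mu_\beta$ satisfies
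\begin{equation}\label{eq:range}
12n\le\Delta/\mu\le48n^2.
\end{equation}
Let $I_j\coloneqq d_\beta(L_{j-1})-d_\beta(L_j)-\phi_{a_j\beta}(X_j)$, and define $I_j'$ likewise. The two outcomes have the same labels at $i_0$ and $i_k$, so the digits cancel in
\[
I\coloneqq\sum_{j=1}^k(I_j'-I_j)=\sum_{j=1}^k\big(\phi_{a_j\beta}(X_j)-\phi_{a_j\beta}(X_j')\big).
\]
By \eqref{eq:offset}, $|I-\Delta/\mu|\le2n$. Hence $0<I\le48n^2+2n\le R/2$, and so $\|I\|=I\ge\Delta/\mu-2n$. Definition \eqref{eq:kappa}, the triangle inequality for $\|\cdot\|$, and \eqref{eq:range} now give
\[
\sum_{j=1}^k(\kappa_j+\kappa_j')\ge\mu\sum_{j=1}^k\big(\|I_j\|+\|I_j'\|-4\big)\ge\mu\big(\|I\|-4n\big)\ge\Delta-6n\mu\ge\Delta/2.
\]
With \eqref{eq:slack} and \eqref{eq:lower}, this yields $G+G'\ge0.325\,T_0\Delta$. We conclude that
\[
T_k(W_k-W_k')=T_kW_k(1-e^{-\Delta})\le1.1\,T_0\Delta\le5(G+G').\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:exact}
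If $B$ resolves $P$, then $(x^o,\pi^o)\in\conv(H_P)$.
\end{lemma}
\begin{proof}
Summing the definitions of the $G_k$ and using $Z_p=1$ gives
\begin{equation}\label{eq:telescope}
Y_1-W_p=G+\sum_{k=1}^{p-1}W_k(Z_k-Y_{k+1}).
\end{equation}
Fix $k<p$ and let $\overline W_k\coloneqq\E[W_k\mid L_k]$. Averaging Lemma~\ref{lem:stable} over the second outcome, conditional on its label at $i_k$, gives
\[
T_k\,|W_k-\overline W_k|\le5\big(G+\E[G\mid L_k]\big).
\]
By \eqref{eq:moments}, $\E[\overline W_k(Z_k-Y_{k+1})]=0$. By \eqref{eq:cells}, $|Z_k-Y_{k+1}|\le\eta T_k$. Therefore,
\[
\big|\E[W_k(Z_k-Y_{k+1})]\big|=\big|\E[(W_k-\overline W_k)(Z_k-Y_{k+1})]\big|\le\eta\,\E\big[T_k|W_k-\overline W_k|\big]\le10\eta\,\E G.
\]
Taking expectations in \eqref{eq:telescope}, we obtain
\[
\pi^o-\E h_P(X)\ge(1-10n\eta)\,\E G\ge0.
\]
Since $\E X=x^o$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
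Let $\mathcal R$ be the set of positive ratios in the instance, so $|\mathcal R|\le n^2$. For each subset of $\mathcal R$ of size $\min\{K,|\mathcal R|\}$, compute a set $B$ by Lemma~\ref{lem:scales}. For each such $B$ and each $\omega\in\Omega$, add the block for $(\omega,B)$ to \eqref{eq:def}, with its own auxiliary variables. By Lemma~\ref{lem:valid}, the solution $\pi_i^\omega=v_i^t(x)$ of \eqref{eq:def} extends to all blocks. The result is therefore a formulation of SNIP.

Every path with at most $K$ distinct positive ratios is resolved by one of the sets $B$. Applying Lemma~\ref{lem:exact} and \eqref{eq:decomp} to that block proves (a). Applying Lemma~\ref{lem:level} and \eqref{eq:decomp} to any block of the scenario proves (b).

There are at most $|\Omega|n^{2K}$ blocks, each with $O(n^2|\Lab|^3)$ variables and constraints. Since $M=O(n^2\Lambda/\eps)$, we have
\[
|\Lab|\le1+(M+1)R^{10K}=n^{O(K+1)}\Lambda/\eps,
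\]
which gives the stated size. The scales and the powers $\theta^{-m}$, $m\le M$, are rationals of polynomial encoding length. The integers in \eqref{eq:offset} are found by evaluating logarithms to polynomially many bits. Thus all coefficients are rational and can be computed within the stated time.
\end{proof}

If all positive ratios are integer powers of one number $\rho\le1/2$, then $B=\emptyset$ resolves every path. A single block per scenario, with $O(n^2\Lambda)$ labels and no digits, then dominates \eqref{eq:path}. This covers the cases $q=0.5r$, $q=0.1r$, and $q=0$ tested in \cite{towle2018}. The proof treats scenarios separately and never uses the budget constraint. It therefore also allows scenario-dependent probabilities and further linear constraints on $x$.

\section{Comparison with the path-based relaxation}\label{sec:compare}

\subsection{An exponential gap in the $q=0$ case}

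\begin{proposition}\label{prop:gap}
For every $m\ge1$, there is a one-scenario instance with $O(m)$ arcs, probabilities of $O(m)$ bits, costs in $\{1,2,3\}$, $q_a=0$ for all $a\in D$, and $V^*>0$, such that:
\begin{enumerate}
\item[(a)] the relaxation \eqref{eq:path}, with all inequalities \eqref{eq:step} added, has value at most $2^{1-m}V^*$;
\item[(b)] $V_{K,\eps}\ge V^*/(1+\eps)$ for all $K$ and $\eps$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\delta\coloneqq1/(1+3m2^m)$. The set $D$ consists of node-disjoint arcs $e_1,\dots,e_m$, $f_1,\dots,f_m$, and $g_0,\dots,g_m$, each with $r_a=1$ and $q_a=0$. Add nodes $s$ and $t$ and the following non-interdictable arcs. An arrow leaves the head of an arc and enters the tail of an arc, and indices take all values for which the arcs exist.
\[
\begin{array}{c|l}
r_a&\text{arcs}\\\hline
1&s\to e_1,\quad e_k\to e_{k+1},\quad e_k\to f_k,\quad e_k\to g_{k-1},\quad f_k\to g_{k-1},\quad g_k\to t\\
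\delta&s\to e_k\quad(k\ge2)\\
\delta^2&f_k\to g_k\\
\delta^3&s\to f_k\\
\delta^4&e_m\to t
\end{array}
\]
Call the $3m$ sets $\{e_k,g_{k-1}\}$, $\{f_k,g_{k-1}\}$, and $\{e_k,f_k,g_k\}$, $k=1,\dots,m$, \emph{critical}. Each equals $P\cap D$ for an $s$--$t$ path with $r(P)\ge\delta^3$. Let $P^*$ be the path $s\to e_1\to\dots\to e_m\to t$, which has $r(P^*)=\delta^4$. The only other $s$--$t$ paths containing no critical set are $s\to e_k\to\dots\to e_m\to t$ for $k\ge2$, and $s\to f_k\to g_k\to t$. These have $r(P)=\delta^5$.

Let $c_a$ be the number of critical sets containing $a$, and let $b\coloneqq3m$. Then
\begin{equation}\label{eq:cost}
c^\top x-b=\sum_{U\text{ critical}}\big(x(U)-1\big).
\end{equation}
Placing sensors on $g_0,\dots,g_m$ costs $b$ and meets every critical set. Hence $V^*\le\delta^4$.

We first show that if $x\ge0$ and $x(U)\ge1$ for all critical $U$, then
\begin{equation}\label{eq:chain}
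x(P^*)\le1-2^{-m}+(c^\top x-b).
\end{equation}
Let $\zeta_k\coloneqq x(\{e_k,g_{k-1}\})-1$, $\zeta_k'\coloneqq x(\{e_k,f_k,g_k\})-1$, and $\gamma_k\coloneqq1-x_{g_k}$. Then $2\gamma_{k-1}\le x_{e_k}+x_{f_k}=\gamma_k+\zeta_k'$ and $\gamma_m\le1$. Backward induction gives
\[
x_{e_k}=\zeta_k+\gamma_{k-1}\le\zeta_k+2^{k-1-m}+\sum_{j=k}^m2^{k-1-j}\zeta_j'.
\]
Summing over $k$ and using \eqref{eq:cost} proves \eqref{eq:chain}.

We claim that every $(x,\pi)\in C^{st}$ satisfies
\begin{equation}\label{eq:cut}
\pi\ge\delta^4\big(1-2^m(c^\top x-b)\big).
\end{equation}
The right-hand side is at most $\delta^4(1+2^mb)=\delta^3$, so assume $\pi<\delta^3$. Then $x(U)\ge1$ for all critical $U$, and \eqref{eq:cost} bounds the right-hand side by $\delta^4$. We may thus assume $\pi<\delta^4$. Now also $x(P^*)\ge1$, and \eqref{eq:chain} shows that the right-hand side is at most zero. This proves the claim.

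Since \eqref{eq:cut} is linear, it holds on $\conv(C^{st})$. Theorem~\ref{thm:main}(b) and the budget constraint give $(1+\eps)V_{K,\eps}\ge\delta^4\ge V^*$, which proves (b). As $V^*\ge V_{K,\eps}$ for arbitrarily small $\eps$, we also obtain $V^*=\delta^4$.

For (a), take
\[
x_{e_k}=x_{f_k}=2^{k-1-m},\qquad x_{g_k}=1-2^{k-m},\qquad\pi=2^{-m}\delta^4+\delta^5\le2^{1-m}V^*.
\]
Every critical set has $x(U)=1$, so $c^\top x=b$. Also $x(P^*)=1-2^{-m}$. The classification of paths above and the observations following \eqref{eq:common} give $(x,\pi)\in\conv(H_P)$ for all $P\in\Paths$.

In a step inequality, the terms with $\alpha_j\le\delta^5$ sum to at most $\delta^5$. Every other term has $U_j=P_j\cap D$, and is nonpositive unless $P_j=P^*$. The remaining terms have $\alpha_j=\delta^4$ and sum to at most $2^{-m}\delta^4$. Thus \eqref{eq:step} holds.
\end{proof}

\subsection{Complexity of the path-based bound}

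Both reductions below start from the NP-complete problem \textsc{Partition} \cite{garey1979}. Given $m$ positive integers with sum $S$, divide them by $S$ to obtain $\gamma_1,\dots,\gamma_m$. The question is whether some $U\subseteq\{1,\dots,m\}$ has $\gamma(U)=1/2$. If not, then $|\gamma(U)-1/2|\ge1/(2S)$ for every $U$.

\begin{proposition}\label{prop:hard1}
Fix a rational $\rho\in[0,1)$. Computing $\VP$ is NP-hard for instances in which all ratios equal $\rho$, even with one scenario, unit costs, and $b=1$.
\end{proposition}
\begin{proof}
Let $\psi\coloneqq2(1-\rho)/(1+\rho)\in(0,2]$ and $V_0\coloneqq e^{-\psi/2}(1+\rho)/2$. Join $s$ to $t$ by $m$ stages in series. Stage $k$ consists of two parallel interdictable arcs $e_k$ and $f_k$, with $r_{e_k}=1$ and $r_{f_k}=e^{-\psi\gamma_k}$. Subdivision with non-interdictable arcs of reliability one makes the graph simple. The path $P_U$ that uses $e_k$ exactly for $k\in U$ has
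\[
r(P_U)=e^{-\psi/2}e^{-\tau_U},\qquad\tau_U\coloneqq\psi\big(1/2-\gamma(U)\big)\in[-1,1].
\]

Suppose $\gamma(U)=1/2$. The paths for $U$ and its complement are arc-disjoint, and both have $r(P)=e^{-\psi/2}$. For any feasible $x$, one of them has $x(P)\le1/2$. By \eqref{eq:common}, $\VP\ge V_0$.

Suppose there is no partition. Take $x_{e_k}=\gamma_k$ and $x_{f_k}=0$. Then $x(P_U)=\gamma(U)\le1$, so the least $\pi$ with $(x,\pi)\in\conv(H_{P_U})$ is
\[
r(P_U)\big(1-(1-\rho)\gamma(U)\big)=V_0e^{-\tau_U}(1+\tau_U)\le V_0e^{-\tau_U^2/4}.
\]
The inequality is trivial at $\tau_U=-1$. Elsewhere it holds because $\ln(1+\tau)-\tau+\tau^2/4$ increases on $(-1,0]$, decreases on $[0,1]$, and vanishes at zero. Hence $\VP\le V_0e^{-\zeta}$, where $\zeta\coloneqq\psi^2/(16S^2)$.

To obtain rational data, round each $r_{f_k}$ down by a factor of at most $e^{\zeta/(2m)}$, keeping its ratio equal to $\rho$. Polynomially many bits suffice. Every $h_P$, and hence $\VP$, decreases by a factor of at most $e^{\zeta/2}$. A rational threshold between $V_0e^{-\zeta}$ and $V_0e^{-\zeta/2}$ then separates the two cases.
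\end{proof}

On these instances, Theorem~\ref{thm:main} gives a bound at least as large as $\VP$ in polynomial time. Our last result shows that this is impossible for unrestricted ratios unless $\mathrm P=\mathrm{NP}$. It is a variant of the hardness of optimizing over a single set $H_P$, due to Ahmed and Atamt\"urk \cite{ahmed2011}.

\begin{proposition}\label{prop:hard2}
For unrestricted ratios, it is NP-hard to compute a number in $[\VP,V^*]$, even if the network is a single path.
\end{proposition}
\begin{proof}
Take a path of $m$ interdictable arcs with $r_k=1$, $q_k=e^{-\gamma_k}$, and $c_k=\gamma_k$, and let $b=1/2$. If a partition exists, then $V^*\le e^{-1/2}$.

Otherwise, represent a feasible solution $(x,\pi)$ of \eqref{eq:path} by a random binary vector $X$, and let $\tau\coloneqq\gamma^\top X-1/2$. Then $\E\tau\le0$ and $1/(2S)\le|\tau|\le1/2$. Since $e^{-\tau}\ge1-\tau+\tau^2/4$ on $[-1/2,1/2]$,
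\[
\pi\ge e^{-1/2}\,\E e^{-\tau}\ge e^{-1/2}\Big(1+\frac1{16S^2}\Big).
\]
This lower bound on $\VP$ separates the two cases. Rounding the $q_k$ to polynomially many bits, as in Proposition~\ref{prop:hard1}, preserves the separation.
\end{proof}

\section{Conclusion}

When each path has a bounded number of distinct ratios, the path-based relaxation of SNIP is dominated by an explicit LP of polynomial size. This LP can be exponentially stronger, although the relaxation it dominates is NP-hard to solve. For unrestricted ratios, our bound falls short of the path-based bound by a factor of at most $1+\eps$, and some loss is unavoidable unless $\mathrm P=\mathrm{NP}$.

The polynomials in our size bounds have high degree, and we have not tested the formulation computationally. Generating labels only as needed may lead to a practical method. It also remains open whether the factor $n^{O(K+1)}$ can be replaced by a function of $K$ times a fixed polynomial in $n$.

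\end{document}
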